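# A Short Proof of the Approximation Bound for Convex Combinations of Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixing several determinantal point processes (DPPs) gives a richer model that remains tractable. Matsuoka, Ohsaka, and Yabe showed that a convex combination of $t\le 2^n$ DPPs approximates any distribution on the subsets of $n$ items within Kullback–Leibler divergence $n-\lfloor\log t\rfloor+\epsilon$, for every $\epsilon>0$. We prove this from the definitions in a few lines: raise all probabilities to at least the $t$-th largest one, and normalize. The result is a mixture of the uniform distribution and at most $t-1$ point masses, and its analysis is a single comparison of two averages. The proof gives the stronger bound $n-\log t$, which moreover holds for the log-likelihood ratio of every individual subset.

**Keywords:** Determinantal point processes, Convex combination, Kullback–Leibler divergence

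## 1. Introduction

Determinantal point processes (DPPs) describe random subsets whose items repel one another. They are popular in machine learning because sampling and marginalization reduce to linear algebra (Kulesza and Taskar, 2012). A single DPP, however, cannot model positive correlation. A *convex combination of DPPs (CC-DPP)* removes this restriction, at a cost that grows with the number $t$ of components. It is therefore natural to ask how much accuracy $t$ components can guarantee.

Matsuoka et al. (2021, Theorem 3) gave the following answer. For every distribution $\boldsymbol q$ on the subsets of $n$ items and every $\epsilon>0$, some CC-DPP $\boldsymbol r$ with $t$ components satisfies

$$D(\boldsymbol q\|\boldsymbol r)\le n-\lfloor\log t\rfloor+\epsilon. \tag{1}$$

Their proof partitions the Boolean cube into subcubes and appeals to a result on the divergence from partition models. We show that no partition is needed. All that matters about DPPs is that they include the point masses and the uniform distribution.

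### 1.1. Our Contributions

**Approximation Error (Section 4).** We prove (1) with both the floor and the $\epsilon$ removed. The proof has no lemmas, uses no outside result, and treats all $1\le t\le 2^n$ alike.

**A Sharper Bound for Few Kernels (Section 5).** As a by-product, we show that reweighting the same components gives error at most $d-\log d+1$, where $d=n-\log(t-1)$. The proof of (1) does not depend on this.

### 1.2. Scope of This Paper

We treat only the approximation theorem of Matsuoka et al. (2021), and not their results on exact representation. All kernels are real, symmetric, and positive semidefinite. A CC-DPP may be specified by marginal kernels or by the slightly less general joint probability kernels, and we obtain (1) for both. The $\epsilon$ is needed only for the latter.

## 2. Related Work

DPPs go back to Macchi (1975), and Kulesza and Taskar (2011) used convex combinations of fixed-size DPPs for learning. Anzai and Hino (2026) study Kullback–Leibler approximation by a single DPP.

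The simplest earlier proof of (1) that we know is the partition argument of Montúfar et al. (2011), on which Matsuoka et al. (2021) rely. It rounds $t$ down to $2^k$, where $k=\lfloor\log t\rfloor$, and cuts the cube into $2^k$ subcubes. It then replaces the target by its average on each subcube, decomposes the divergence into contributions of the subcubes, and bounds each contribution. That argument is itself short, but its use of the coordinates forces the rounding. Making use of the discarded components takes a further induction over partitions into unequal subcubes. With uniform components on the subcubes, this gives $n+1-k-t/2^k$ (Montúfar et al., 2013, Theorem 8).

Our proof dispenses with the rounding, the partition, the decomposition, and the induction. Its bound $n-\log t$ equals $n+1-k-t/2^k$ when $t$ is a power of two and is strictly smaller otherwise.

By allowing arbitrary product distributions on the subcubes and invoking a bound on multi-information, Montúfar et al. (2011, 2013) also obtain

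$$n-k-t/2^k \qquad (t\le 2^{n-1}). \tag{2}$$

This is smaller than $n-\log t$, by at most one bit. Section 5 improves on (2) whenever $1\le t-1<2^{n-8}$.

The ingredients of our construction have appeared in other settings. Gagie (2006, Theorem 4) compresses a distribution by recording its most likely outcomes and treating the others as uniform, and he bounds the divergence in terms of the entropy of the target. Geiger and Böcherer (2016) impose a common lower bound on probabilities as a step in quantizing a distribution. Here the point is that placing this lower bound at the $t$-th largest probability controls both the number of components and the normalizing constant.

## 3. Preliminaries

**Notations.** Let $V=\{1,\dots,n\}$ and $N=2^n$. A *joint probability vector* $\boldsymbol q=(q_X)_{X\subseteq V}$ lists the probabilities $q_X=\mathcal P(\boldsymbol Y=X)$ of a random subset $\boldsymbol Y$. We write $\boldsymbol u$ for the uniform distribution and $\boldsymbol\delta^A$ for the point mass at $A\subseteq V$. Inequalities between vectors are entrywise, and logarithms are binary. The *Kullback–Leibler divergence* is

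$$D(\boldsymbol q\|\boldsymbol r)=\sum_{X:\,q_X>0}q_X\log\frac{q_X}{r_X}.$$

In all our constructions, $r_X>0$ whenever $q_X>0$.

**Determinantal Point Process.** A random subset $\boldsymbol Y$ is a *DPP* with positive semidefinite *marginal kernel* $K$ if $\mathcal P(A\subseteq\boldsymbol Y)=\det(K_A)$ for every $A\subseteq V$. Here $K_A$ is the principal submatrix on $A$, and $\det(K_\emptyset)=1$. A positive semidefinite *joint probability kernel* $L$ specifies a DPP, called an *$L$-ensemble*, by $\mathcal P(\boldsymbol Y=A)=\det(L_A)/\det(L+I)$.

### 3.1. Definition of CC-DPPs

A *size-$t$ CC-DPP* is a distribution $\sum_{i=1}^t\lambda_i\boldsymbol r^i$, where each $\boldsymbol r^i$ is the joint probability vector of a DPP and the weights $\lambda_i\ge0$ sum to one. Since weights may vanish, a combination of fewer than $t$ DPPs also qualifies.

### 3.2. Example

We need only two kinds of DPPs, both immediate from the definition. The uniform distribution $\boldsymbol u$ has marginal kernel $I/2$. The point mass $\boldsymbol\delta^A$ has marginal kernel $J^A$, the diagonal matrix with ones on $A$ and zeros elsewhere.

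## 4. Bound on Approximation Error

**Theorem 1** *Let $1\le t\le 2^n$ be an integer. For every joint probability vector $\boldsymbol q$, there is a size-$t$ CC-DPP $\boldsymbol r$ with $\boldsymbol r\ge (t/2^n)\,\boldsymbol q$. In particular,*

$$D(\boldsymbol q\|\boldsymbol r)\le n-\log t.$$

**Proof** Let $c$ be the $t$-th largest entry of $\boldsymbol q$, counted with multiplicity. Put $w_X=\max\{q_X,c\}$ and $Z=\sum_X w_X$. At most $t-1$ entries of $\boldsymbol q$ exceed $c$, and

$$\boldsymbol w=Nc\,\boldsymbol u+\sum_{A:\,q_A>c}(q_A-c)\,\boldsymbol\delta^A,$$

so $\boldsymbol r=\boldsymbol w/Z$ is a size-$t$ CC-DPP.

The $t$ largest entries of $\boldsymbol w$ are those of $\boldsymbol q$, so their average is at most $1/t$. The average $Z/N$ of all entries of $\boldsymbol w$ is no larger. Hence $Z\le N/t$, and $\boldsymbol r\ge\boldsymbol q/Z\ge(t/N)\,\boldsymbol q$. Every logarithm in $D(\boldsymbol q\|\boldsymbol r)$ is therefore at most $\log(N/t)=n-\log t$. ■

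**Larger $t$.** For $t=2^n$ the error is zero, and adding components of weight zero keeps it so for all larger $t$. Thus (1) holds whenever its right-hand side is nonnegative. This proviso is necessary because $D\ge0$, and it is automatic for $t<2^{n+1}$.

**Joint Probability Kernels.** If the components are required to be $L$-ensembles, we use large diagonal entries, as Matsuoka et al. (2021) do. The uniform distribution has $L=I$. Choose $M>0$ with $(M/(M+1))^n\ge2^{-\epsilon}$, and replace each $\boldsymbol\delta^A$ by the $L$-ensemble with $L=MJ^A$. This ensemble gives $A$ probability $(M/(M+1))^{|A|}\ge2^{-\epsilon}$. The new mixture therefore satisfies $\boldsymbol r'\ge2^{-\epsilon}\boldsymbol r$, and so

$$D(\boldsymbol q\|\boldsymbol r')\le D(\boldsymbol q\|\boldsymbol r)+\epsilon.$$

## 5. A Sharper Bound for Few Kernels

The factor $t/N$ in Theorem 1 is optimal for mixtures of $\boldsymbol u$ and $t-1$ point masses. Indeed, if $\boldsymbol q$ is uniform on $t$ subsets, then one of them receives no point mass and so has probability at most $1/N$ under the mixture. The divergence is only an average of log-ratios, however, and other weights can make it smaller.

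**Theorem 2** *Let $2\le t\le2^n$ be an integer and let $d=n-\log(t-1)$. For every joint probability vector $\boldsymbol q$, there is a size-$t$ CC-DPP $\boldsymbol r$ with*

$$D(\boldsymbol q\|\boldsymbol r)\le d-\log d+1.$$

**Proof** Let $\mathcal H$ consist of $t-1$ most likely subsets under $\boldsymbol q$, and let $m<1$ be the total probability of the other subsets. Take

$$\boldsymbol r=m\,\boldsymbol u+\sum_{A\in\mathcal H}q_A\,\boldsymbol\delta^A.$$

If $m=0$, then $\boldsymbol r=\boldsymbol q$ and the claim holds, so assume $m>0$. Members of $\mathcal H$ contribute nonpositive terms to the divergence. Every other subset $X$ has $q_X\le(1-m)/(t-1)$ and $r_X=m/N$. With $a=d/2>0$, we get

$$
\begin{aligned}
D(\boldsymbol q\|\boldsymbol r)&\le m\log\frac{2^d(1-m)}{m}
=m(d-\log a)+m\log\frac{a(1-m)}{m}\\
&\le m(d-\log a)+(1-m)a\\
&\le d-\log a=d-\log d+1.
\end{aligned}
$$

The last two inequalities use $\log x\le x$, at $x=a(1-m)/m$ and at $x=a$, respectively. ■

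The bound (2) is at least $n-1-\log t$, which is at least $d-2$ because $t\le2(t-1)$. Theorem 2 is therefore strictly better than (2) when $d>8$. For example, two DPPs guarantee error at most $n-\log n+1$, whereas (2) gives $n-2$.

## 6. Conclusion

The approximation bound for CC-DPPs follows from raising small probabilities to the $t$-th largest one and comparing two averages. The argument ignores the structure of the cube. It thus gives error at most $\log(N/t)$ for mixtures of $t\le N$ members of any family on $N$ outcomes that contains the point masses and the uniform distribution. We do not claim that our bounds are optimal among all CC-DPPs.
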